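# From Fixed-Size Families to a Single Network: When Fibring Makes Non-Uniform Expressiveness Uniform

Claude

*Autonomous unpublished manuscript*

## Abstract

Many constructions of Graph Neural Networks (GNNs) and Transformers are non-uniform: the architecture is fixed, but new weights are chosen for each bound on the input size. We study when fibring, in which activations determine weights, turns such a family into one network. Arithmetic is exact and weights are arbitrary reals.

For ReLU or truncated ReLU networks with skip connections and either sum aggregation or hard attention, we prove an exact correspondence. A query is computed by a fixed-size family if and only if it is computed by a single network whose weights are switched by the signs of its activations, and whose attention heads may break ties by further scores. Equivalently, it is defined by a single modal formula with real arithmetic. The collapse to one network extends to piecewise polynomial activations if fibring may also multiply.

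On strings over a finite alphabet, we treat every architecture that is continuous in its weights and has an output bias, including softmax Transformers. A two-layer hard-attention Transformer with positional encoding $(j,j^2)$ can supply its weights for all lengths. On graphs, however, the collapse fails for softmax attention and for every activation that is analytic and non-polynomial on some interval. It fails even if the single network may use any message and update functions definable in a fixed o-minimal structure with a countable language.

## 1 Introduction

Neurosymbolic AI seeks to describe the behaviour of neural networks by logical theories. GNNs and Transformers accept inputs of every size, so the most useful descriptions are finite and hold at every size. Often one has less, namely a different network or formula for each size.

Fibring of neural networks (Garcez & Gabbay, 2004), modelled on fibring of logics (Gabbay, 1999), lets the activations of one network set the weights of another. El Harzli et al. (2025) used it to describe GNNs, Graph Attention Networks (GATs) and Transformer encoders by families of fibred networks and formulas that vary with the input. They asked how such a family can be collapsed into one formula, and suggested that fibring could lead from non-uniform to uniform expressiveness.

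The two kinds of expressiveness have mostly been studied separately; Kuusisto & Lutz (2026) give a survey. *Uniform* results relate GNNs to graded modal logic (Barceló et al., 2020) and to Presburger logics (Benedikt et al., 2024; Nunn et al., 2024), and hard-attention Transformers to temporal logics (Barceló et al., 2024). Among *non-uniform* results, Grohe (2023) captures polynomial-size GNN families by a logic whose built-in relations carry the non-uniformity. Other constructions keep the network size fixed and change only its weights, for example to amplify a vanishing margin (Schönherr & Lutz, 2025). The closest bridge that we know is due to Huang et al. (2025), who obtain a limit object from a sequence of Transformers. They allow the width to grow, but bound norms and precision, so that only finitely many behaviours occur.

In this paper, we fix the size of the architecture and put no bound on the weights. They may diverge at different rates or need ever more digits. We assume only that every finite set of inputs is classified correctly by some choice of real weights. Working in exact arithmetic, we prove three results.

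1. **Sum aggregation and hard attention.** With piecewise polynomial activations, every such family collapses to one fibred network and one formula, with no extra rounds of message passing. The fibred network has real weights and may break attention ties by further scores. For ReLU and truncated ReLU with skip connections, the converse holds for fibring by signs (Theorem 4.3). The inputs may be arbitrary graphs or sequences with real features.
2. **Softmax on strings.** Over a finite alphabet, any architecture that is continuous in its weights and has an output bias becomes uniform after one fibring step. Its weights are computed from the positional encoding $(j,j^2)$ by a two-layer hard-attention Transformer (Theorem 5.1).
3. **Softmax on graphs.** Fix an o-minimal structure with a countable language, such as the real exponential field. Some fixed-size family of softmax GATs is matched by no single message-passing network definable in that structure, with or without fibring. The same holds for softmax Transformers on integer-valued tokens, and for GNNs whose activation is analytic and non-polynomial on an interval (Theorem 5.3). Among piecewise analytic activations, GNN families therefore always collapse exactly for the piecewise polynomial ones.

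Several ideas come from earlier work. Removing size-dependent constants from real-number machines was studied by Chapuis & Koiran (1999) and Meer (2012). At a *fixed* input size, limits of definable classifiers are definable by Marker & Steinhorn (1994). Our question is whether one network describes the limit at *all* sizes. The first result combines the lexicographic representation of ordered vector spaces (Hausner & Wendel, 1952) with the device of treating products of weights as new weights (Maass, 1997). The second stores advice in real weights, as Siegelmann & Sontag (1994) do for recurrent networks, and uses an interleaving similar to that of Erdős (1962). Piecewise polynomials also mark a boundary for the discriminative power of GNNs (Khalife & Basu, 2023; Amir et al., 2023).

Section 2 fixes notation, and Section 3 defines fibred graph networks and their logic. Section 4 proves the correspondence. Section 5 treats softmax and smooth activations, and Section 6 concludes.

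## 2 Preliminaries

An *input* $I=(G,\mathbf x,u)$ consists of a finite directed graph $G=(V,E)$ without loops, features $\mathbf x_v\in\mathbb R^{d_0}$ for $v\in V$, and a designated node $u$. We write $N(v)$ for the successors of $v$ and $N[v]=N(v)\cup\{v\}$. Undirected graphs have symmetric $E$. A sequence is a complete graph, or a linear order under causal masking, whose features include any fixed positional encoding. A *query* $Q$ assigns truth values to some set of inputs with a common $d_0$.

**Networks.** Starting from $\mathbf x^0_v=\mathbf x_v$, a network with $L$ layers computes

$$\mathbf h_v^\ell=\mathbf C^\ell\mathbf x_v^{\ell-1}+\mathbf m_v^\ell+\mathbf b^\ell,\qquad \mathbf x_v^\ell=\sigma(\mathbf h_v^\ell). \tag{1}$$

It accepts when the scalar $h_u^L$ is positive. There are three *kinds* of network, which differ in the message $\mathbf m_v$. We omit layer indices.

- In a *GNN*, $\mathbf m_v=\sum_{w\in N(v)}\mathbf A\mathbf x_w$.
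- In a *GAT*, $\mathbf m_v$ is a sum of heads $\alpha_{vv}\mathbf B\mathbf x_v+\sum_{w\in N(v)}\alpha_{vw}\mathbf A\mathbf x_w$, each with its own weights and scores $s_{vw}=\mathbf a^\top\mathbf x_w$.
- A *Transformer* has the same form, with scores $s_{vw}=\mathbf a^\top\mathbf x_w+\mathbf x_v^\top\mathbf S\mathbf x_w$.

Attention is *hard* unless stated otherwise: $\alpha_{v\cdot}$ is the uniform distribution on the maximizers of $s_{vw}$ over $w\in N[v]$. With *softmax*, $\alpha_{vw}$ is proportional to $e^{s_{vw}}$. The GATs and encoders of El Harzli et al. (2025) are GATs in this sense, with one head and $\mathbf C=0$.

The truncated ReLU is $\min(1,\max(0,y))$. "Piecewise" always refers to finitely many intervals and points, and does not require continuity.

An *architecture* $\mathbb A$ fixes the kind, the dimensions, the heads and $\sigma$. It specifies each weight as a polynomial in parameters $\theta\in\mathbb R^p$, so weights may be free, shared, factorized or zero. Its *instances* are the networks $\mathbb A_\theta$.

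**Definition 2.1.** A parametrized classifier *fits* $Q$ if, for every finite set of inputs in the domain of $Q$, some value of its parameters agrees with $Q$ on that set.

For graphs with Boolean features, or strings over a finite alphabet, this says that for every $n$ some instance is correct on all inputs of size at most $n$.

For example, consider the query "more red than blue neighbours, or equally many and more green than yellow". The output $\theta(\#\text{red}-\#\text{blue})+\#\text{green}-\#\text{yellow}$ is correct on graphs with at most $\theta$ nodes. It thus fits the query, although no single $\theta$ computes it.

## 3 Fibring Graph Networks

We apply fibring at each node: a function of the node's current vector selects the linear map applied to that vector.

**Definition 3.1.** A *fibred graph network* of kind $K$ is a network (1) of that kind with identity activation and two changes.

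1. At node $v$, the matrix $\mathbf C^\ell$ is replaced by $\tilde f^\ell(\mathbf x_v^{\ell-1})$. Each *fibring function* $\tilde f^\ell$ either depends only on which coordinates are positive, or is affine.
2. A head may have a finite list of scores of kind $K$. It attends uniformly to the nodes whose list of scores is lexicographically largest.

The network is *sign-fibred* if all its fibring functions are of the first type.

The matching logic follows the term languages of Geerts et al. (2022), Nunn et al. (2024) and Yang & Chiang (2024).

**Definition 3.2.** The formulas of $\mathcal L_K$ have the form $t>0$, where terms are given by

$$t::=c\mid x_i\mid t+t\mid c\cdot t\mid (t>0)\,?\,t\mid \mathsf{Sum}\,t\mid\mathsf{Att}(s_1,\dots,s_k;t,t),\qquad c\in\mathbb R.$$

Terms take real values at nodes, and $x_i$ is the $i$th feature. The *gate* $\varphi\,?\,t$ equals $t$ where $\varphi$ holds and $0$ elsewhere. The value of $\mathsf{Sum}\,t$ at $v$ is $\sum_{w\in N(v)}t(w)$.

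A *score* is an expression $s=\sum_j t_j\otimes t_j'$, with value $\sum_j t_j(v)t_j'(w)$ at $(v,w)$. If $M\subseteq N[v]$ is the set of lexicographic maximizers of $(s_1,\dots,s_k)$, then

$$\mathsf{Att}(s_1,\dots,s_k;t,t')(v)=\frac1{|M|}\Big(\mathbf 1[v\in M]\,t(v)+\sum_{w\in M\setminus\{v\}}t'(w)\Big).$$

The logic for GNNs has only the modality $\mathsf{Sum}$. The other two have only $\mathsf{Att}$, and for GATs every score has the form $1\otimes t$. The logic $\mathcal L_K^\times$ also allows products of terms.

Boolean connectives are definable. With $[\varphi]=\varphi\,?\,1$, negation is $1-[\varphi]>0$ and conjunction is $(\varphi\,?\,[\psi])>0$. The *modal depth* of a formula is the nesting depth of its modalities. Its *size* is its length when repeated subterms are shared and each real constant counts as one symbol.

A *scheme* $\varphi_\theta$ is a formula whose constants are polynomials in $\theta\in\mathbb R^p$. The following translations are routine and are proved in Appendix A.

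**Proposition 3.3.** *For each kind $K$:*

1. *Sign-fibred networks compute the same classifiers as $\mathcal L_K$, and fibred graph networks the same as $\mathcal L_K^\times$. A formula of modal depth $L$ needs only $L$ layers that pass messages.*
2. *An $L$-layer architecture with piecewise polynomial activation is equivalent, for all $\theta$, to a scheme of $\mathcal L_K^\times$ of modal depth at most $L$. If the activation is piecewise linear, the scheme is in $\mathcal L_K$.*
3. *If $\sigma$ is the ReLU or the truncated ReLU, every query defined in $\mathcal L_K$ is fitted by an architecture of kind $K$ with activation $\sigma$.*

## 4 Exact correspondence between fixed-size families and fibred networks

The weights of a family need not converge, so we take a limit of the signs that they give to polynomials. Let $\mathcal U$ be an ultrafilter on $\mathbb R^p$. For a polynomial $P$, exactly one of the sets $\{P>0\}$, $\{P=0\}$ and $\{P<0\}$ belongs to $\mathcal U$. Let $\operatorname{sgn}_{\mathcal U}P$ be the corresponding sign. The next lemma is a form of the classical lexicographic representation.

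**Lemma 4.1.** *On each finite-dimensional space $\mathcal P$ of real polynomials there are linearly independent linear forms $\lambda_1,\dots,\lambda_r$ with the following property. For $P\in\mathcal P$, $\operatorname{sgn}_{\mathcal U}P$ is the sign of the first nonzero $\lambda_i(P)$, and is $0$ if there is none.*

*Proof.* We use induction on $\dim\mathcal P$. Let $e_\theta$ be the linear form $P\mapsto P(\theta)$ on $\mathcal P$. If $\{\theta:e_\theta=0\}\in\mathcal U$, take $r=0$.

Otherwise $e_\theta/\|e_\theta\|$ converges along $\mathcal U$ to a form $\lambda_1$ of norm one, because the unit sphere is compact. If $\lambda_1(P)\neq0$, then $P(\theta)$ has the sign of $\lambda_1(P)$ on a set in $\mathcal U$. Apply the induction hypothesis to $\ker\lambda_1$, and extend the resulting forms to $\mathcal P$ arbitrarily. ∎

**Theorem 4.2 (Compactness).** *Suppose that a scheme $\varphi_\theta$ of $\mathcal L_K$ or $\mathcal L_K^\times$ fits $Q$. Then:*

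1. *a single formula of the same logic, of no greater modal depth, defines $Q$;*
2. *there is a semialgebraic map $\gamma:(0,\infty)\to\mathbb R^p$ such that, on each input in the domain of $Q$, $\varphi_{\gamma(T)}$ agrees with $Q$ for all sufficiently large $T$.*

*Proof idea.* We evaluate the scheme with $\theta$ left as an indeterminate. Each node then holds a polynomial whose degree is bounded independently of the graph, so its coefficients form a vector of fixed length. Aggregation acts on the coefficients separately. By Lemma 4.1, each comparison becomes a fixed list of linear tests.

*Proof.* For an input $I$ in the domain of $Q$, let $\Theta_I$ be the set of parameters that classify $I$ correctly. Finite intersections of these sets are non-empty, so some ultrafilter $\mathcal U$ contains them all.

*Degrees.* Assign a degree to each subterm and score of $\varphi_\theta=(t_0>0)$ as follows.

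- A constant has its degree as a polynomial in $\theta$. The terms $0$ and $x_i$ have degree $0$.
- Addition takes the maximum of the degrees. The operations $c\cdot t$, $t\cdot t'$ and $t\otimes t'$ add them.
- The terms $(t'>0)\,?\,t$ and $\mathsf{Sum}\,t$ have the degree of $t$.
- The term $\mathsf{Att}(\dots;t,t')$ has the larger of the degrees of $t$ and $t'$.

Let $D$ be the largest degree assigned, and let $\mathcal P$ be the space of polynomials of degree at most $D$. Take $\lambda_1,\dots,\lambda_r$ from Lemma 4.1. Since $1\in\mathcal P$, we have $r\ge1$.

*Symbolic evaluation.* Fix an input $I=(G,\mathbf x,u)$. Evaluate each subterm $t$ at each node $v$ in the ring $\mathbb R[\theta]$. Decide gates by $\operatorname{sgn}_{\mathcal U}$, and compare two scores by applying $\operatorname{sgn}_{\mathcal U}$ to their difference. The result is a polynomial $P_{t,v}$ of degree at most that of $t$. Note that attention divides only by the integer $|M|$.

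Let $\mathcal T_I\subseteq\mathcal P$ consist of all gate conditions and score differences in this evaluation, together with $P_{t_0,u}$. This set is finite. Suppose that $\theta$ satisfies

$$\operatorname{sgn}P(\theta)=\operatorname{sgn}_{\mathcal U}P\quad\text{for all }P\in\mathcal T_I. \tag{2}$$

By induction on subterms, the evaluation at $\theta$ opens the same gates and attends to the same nodes as the symbolic one, and gives $t$ the value $P_{t,v}(\theta)$ at $v$. The set defined by (2) is in $\mathcal U$, so it meets $\Theta_I$. Therefore

$$Q(I)=\mathsf{true}\iff\operatorname{sgn}_{\mathcal U}P_{t_0,u}>0, \tag{3}$$

and *every* $\theta$ satisfying (2) classifies $I$ correctly.

*The formula.* For each subterm $t$ and each monomial $\mu$ of degree at most $D$, we construct a term $t^\mu$ without parameters. On every input, its value at $v$ will be the coefficient of $\mu$ in $P_{t,v}$. We set $t^\mu=0$ when $\deg\mu$ exceeds the degree of $t$, and omit such terms from sums. Once the terms $t^\mu$ are available, put

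$$t^{(i)}=\sum_\mu\lambda_i(\mu)\,t^\mu,\qquad \mathrm{Pos}(t)=\bigvee_{i\le r}\Big(t^{(i)}>0\wedge\bigwedge_{j<i}t^{(j)}=0\Big).$$

By Lemma 4.1, $\mathrm{Pos}(t)$ holds at $v$ exactly when $\operatorname{sgn}_{\mathcal U}P_{t,v}>0$.

For a constant $c$, let $c^\mu$ be its coefficient of $\mu$. Let $x_i^\mu=x_i$ for $\mu=1$. Continue by

$$\begin{aligned}
(t+t')^\mu&=t^\mu+t'^\mu, & (c\cdot t)^\mu&=\sum_{\mu_1\mu_2=\mu}c^{\mu_1}\cdot t^{\mu_2},\\
(\mathsf{Sum}\,t)^\mu&=\mathsf{Sum}\,t^\mu, & \big((t>0)\,?\,t'\big)^\mu&=\mathrm{Pos}(t)\,?\,t'^\mu .
\end{aligned}$$

A product $t\cdot t'$ is expanded like $c\cdot t$. This is the only case that introduces products of terms.

For attention, replace each score $s=\sum_jt_j\otimes t_j'$ by the list $\bar s=(s^{(1)},\dots,s^{(r)})$, where

$$s^{(i)}=\sum_j\sum_{\mu_1}t_j^{\mu_1}\otimes\Big(\sum_{\mu_2}\lambda_i(\mu_1\mu_2)\,t_j'^{\,\mu_2}\Big).$$

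Each product $\mu_1\mu_2$ that occurs has degree at most $D$. The value of $s^{(i)}$ at $(v,w)$ is $\lambda_i$ applied to the symbolic score. Hence comparing the lists $\bar s$ lexicographically agrees with the symbolic comparison, including its ties. A score $1\otimes t$ yields scores of the same form. We can thus set

$$\mathsf{Att}(s_1,\dots,s_k;t,t')^\mu=\mathsf{Att}(\bar s_1,\dots,\bar s_k;t^\mu,t'^\mu).$$

The construction does not depend on the input and does not increase modal depth. By (3), $\mathrm{Pos}(t_0)$ defines $Q$.

*The curve.* Choose $g_1,\dots,g_r\in\mathcal P$ with $\lambda_j(g_i)=\delta_{ij}$, and let $\mathcal Z=\bigcap_i\ker\lambda_i$. For $T>0$, let $\Gamma_T$ be the set of $\theta$ such that

$$P(\theta)=0\ \text{ for all }P\in\mathcal Z,\qquad g_r(\theta)>0,\qquad g_i(\theta)>Tg_{i+1}(\theta)\ \text{ for }i<r.$$

A basis of $\mathcal Z$ suffices in the first condition. By Lemma 4.1, $\Gamma_T\in\mathcal U$, so $\Gamma_T$ is non-empty. A semialgebraic family of non-empty sets has a semialgebraic choice function (van den Dries, 1998, Ch. 6). Let $\gamma(T)\in\Gamma_T$ be one.

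For $P\in\mathcal P$ we have $P(\gamma(T))=\sum_i\lambda_i(P)\,g_i(\gamma(T))$. For large $T$ the first nonzero summand dominates, so this number has sign $\operatorname{sgn}_{\mathcal U}P$. Thus, for each $I$, $\gamma(T)$ eventually satisfies (2). ∎

The formula has size polynomial in the size of the scheme and in $\dim\mathcal P=\binom{p+D}{D}$. For an $L$-layer ReLU architecture with free weights, $D\le2L$. The increase in size is then polynomial for each fixed depth.

**Theorem 4.3.** *Let $K$ be the kind GNN, hard-attention GAT or hard-attention Transformer, and let $\sigma$ be the ReLU or the truncated ReLU. For every query $Q$, the following are equivalent.*

- *(a) Some architecture of kind $K$ with activation $\sigma$ fits $Q$.*
- *(b) Some such architecture has a semialgebraic curve of parameters along which each input is eventually classified correctly.*
- *(c) There is a bound $s$ such that every finite part of $Q$ is defined by a formula of $\mathcal L_K$ of size at most $s$.*
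- *(d) A single formula of $\mathcal L_K$ defines $Q$.*
- *(e) A single sign-fibred network of kind $K$ computes $Q$.*

*The architecture in (b) can be taken to be the one in (a).*

*Proof.* Proposition 3.3(2) and Theorem 4.2(2) show that (a) implies (b), with the same architecture. The converse follows by taking $T$ large. Proposition 3.3(2) also shows that (a) implies (c).

Assume (c). Replacing constants by parameters in the formulas of size at most $s$ gives finitely many schemes. If each of them failed on some finite set, they would all fail on the union of these sets. So one of them fits $Q$, and Theorem 4.2(1) gives (d).

Finally, (d) implies (a) by Proposition 3.3(3), and (d) is equivalent to (e) by Proposition 3.3(1). ∎

The passage to one network does not need skip connections or a ReLU in the given architecture. Theorem 4.2 and the first two parts of Proposition 3.3 give the following.

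**Corollary 4.4.** *Let $\mathbb A$ be an $L$-layer GNN, hard-attention GAT or hard-attention Transformer architecture with piecewise polynomial activation. Every query fitted by $\mathbb A$ is computed by one fibred graph network of the same kind, in which at most $L$ layers pass messages.*

Fibring cannot simply be dropped from Theorem 4.3. The next example uses the saturation of bounded activations, as in Benedikt et al. (2024).

**Proposition 4.5.** *Some query on undirected graphs with Boolean features is fitted by a truncated ReLU GNN architecture, but is computed by no truncated ReLU GNN of any size.*

*Proof.* The query $\mathsf{Sum}(\text{red}\,?\,\mathsf{Sum}\,1)-\mathsf{Sum}(\text{blue}\,?\,\mathsf{Sum}\,1)>0$ is fitted, by Theorem 4.3. Consider a root with one red and one blue neighbour, which carry $m_1$ and $m_2$ uncoloured leaves respectively. The query holds at the root when $m_1>m_2$.

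There are five classes of nodes. We claim that, at each layer of a given GNN, the vector of each class is constant once $m_1$ and $m_2$ are large. If this holds at one layer, the next pre-activations are constant at the root and the leaves, and affine in $m_i$ at the $i$th neighbour. The truncated ReLU of an affine function of $m_i$ is eventually constant, which proves the claim. The output at the root is therefore constant for large $m_1,m_2$, whereas the query is not. ∎

*Remark.* With real features, the query $x_1\ge0$ on one-node graphs gives such a separation for all three kinds and both activations, since an unfibred network accepts an open set there. Real constants are also unavoidable. The queries $\#\text{red}>\beta\cdot\#\text{blue}$ form an uncountable set, and each is fitted using rational weights.

## 5 Application to softmax attention and smooth activations

With softmax or a sigmoid, the values at a node no longer lie in a finite-dimensional space of functions of $\theta$. The proof above then fails, and the answer depends on the type of input.

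### 5.1 Fibred networks can uniformly describe softmax Transformers on strings

A *continuous sequence model* assigns an output $\mathcal N_\theta(w)\in\mathbb R$ to each $\theta\in\mathbb R^p$ and each non-empty string $w$ over a finite alphabet. We require that the output is continuous in $\theta$, and that one parameter acts only as an additive output bias. The model accepts when the output is positive. Softmax Transformers with continuous activations and any fixed positional encoding are examples.

Here we fibre whole networks, in the manner of Garcez & Gabbay (2004). On a string of length $n$, a parent network $\mathcal H$ runs on the positions $0,\dots,n$, with features $(j,j^2)$. Position $0$ is a start token. A fibring function turns the output vector $\mathcal H(n)$ at the last position into the parameters of the child.

**Theorem 5.1.** *For every $p$ there are a two-layer hard-attention ReLU Transformer architecture $\mathcal H$ with $2p+1$ parameters, and a piecewise rational function $\tilde f$, with the following property. A continuous sequence model $\mathcal N$ with $p$ parameters fits a language if and only if there is $\rho\in[0,1]^{2p+1}$ such that, for every $n\geq1$, the instance*

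$$\mathcal N_{\tilde f(\mathcal H_\rho(n))}$$

*is correct on all strings of length at most $n$. In particular, one fibred network recognizes the language. The parent may be unmasked or causally masked.*

*Proof idea.* The fractional part of $q\rho$ can hold a parameter vector to any precision, and attention computes it by rounding. The parent uses one multiplier $q_m$ for all lengths from $q_m$ to $q_{m+1}-1$. This creates a circularity: the precision needed depends on $q_{m+1}$, while $q_{m+1}$ must be large enough to reach the digits not yet used. Alternating between two vectors removes it.

*Proof.* The condition clearly implies that $\mathcal N$ fits the language. For the converse, let $\Theta_n$ be the set of parameters whose output is nonzero and of the correct sign on all strings of length at most $n$. These sets are open and decrease with $n$. They are non-empty, as one sees by slightly lowering the bias of a correct instance.

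Write $\langle y\rangle$ for $y$ minus its nearest integer, coordinatewise on vectors. Let $g(y)=y/(1-4y^2)$, applied coordinatewise. It is a homeomorphism from $(-\frac12,\frac12)^p$ to $\mathbb R^p$.

We use the best-approximation property of continued fractions (Khinchin, 1964). Let $\zeta=[0;\kappa_1,\kappa_2,\dots]$ be irrational with $\kappa_1\ge2$. Put $q_{-1}=0$, $q_0=1$ and $q_{m+1}=\kappa_{m+1}q_m+q_{m-1}$. If $q_m\le n<q_{m+1}$, then $q_m$ is the unique minimizer of $|\langle q\zeta\rangle|$ over $1\le q\le n$. Moreover, $\langle q_m\zeta\rangle$ has sign $(-1)^m$.

*The parameters.* We choose the integers $\kappa_m\ge2$ together with closed cubes $J_m$ of positive side length. Start with $J_{-2}=J_{-1}=[0,1]^p$. At the beginning of stage $m\ge0$, the side of $J_{m-2}$ is at least $1/q_m$.

First choose $\kappa_{m+1}$ so large that the side of $J_{m-1}$ is at least $1/q_{m+1}$. This determines the non-empty open set $U_m=g^{-1}(\Theta_{q_{m+1}})$. The cube $q_mJ_{m-2}$ has side at least $1$, so its interior meets $U_m+\mathbb Z^p$. Now choose $J_m\subseteq J_{m-2}$ with $q_mJ_m\subseteq U_m+\mathbb Z^p$.

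For $b\in\{0,1\}$, take $\rho^b$ in the intersection of the nested cubes $J_m$ with $m\equiv b\pmod2$. Set $\rho=(\zeta,\rho^0,\rho^1)$. Then

$$g\big(\langle q_m\rho^{\,m\bmod2}\rangle\big)\in\Theta_{q_{m+1}}\quad\text{for all }m\ge0. \tag{4}$$

*The parent.* The first layer has one head for each coordinate $y$ of $\rho$. At position $q$, this head gives position $j$ the score $2qyj-j^2$ and the value $j$. It returns the integer nearest to $qy$, which lies between $0$ and $q$. Using the skip connection, the layer stores the positive and negative parts of $\langle qy\rangle$. Rounding ties occur only in values that are never used, because $\zeta$ is irrational and $U_m\subseteq(-\frac12,\frac12)^p$. The layer also stores $\max(0,1-q)$.

The second layer has one head, which gives position $q$ the score $-|\langle q\zeta\rangle|-\max(0,1-q)$. If $q_m\le n<q_{m+1}$, it selects position $q_m$, and it outputs

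$$(y,\mathbf y^0,\mathbf y^1)=\big(\langle q_m\zeta\rangle,\langle q_m\rho^0\rangle,\langle q_m\rho^1\rangle\big).$$

Let $\tilde f$ return $g(\mathbf y^0)$ if $y>0$, and $g(\mathbf y^1)$ otherwise. By (4), the result lies in $\Theta_{q_{m+1}}\subseteq\Theta_n$. ∎

### 5.2 On graphs, no tame fibring suffices

Theorem 5.1 uses positions as a supply of integers. A graph need not provide one, and we now show that real weights cannot make up for this.

Fix an o-minimal expansion $\mathcal R$ of the real field in a countable language. *O-minimal* means that every subset of $\mathbb R$ definable with parameters is a finite union of points and intervals. The field with $\exp$ is an example (Wilkie, 1996), and the error function may be added (Wilkie, 1999). This covers softmax, normalization and the usual activations; see also Kratsios et al. (2026).

**Definition 5.2.** A *tame architecture* has finitely many real parameters $\theta$ and finitely many layers. It receives the features and a bit marking the designated node. A layer computes messages $F(\theta,\mathbf x_v,\mathbf x_w)$, and takes their sums and coordinatewise maxima over $w\in N(v)$ and over $w\in V$. An empty maximum is $0$. The new vector at $v$ is a function $F'$ of $\theta$, $\mathbf x_v$ and these four aggregates. Both $F$ and $F'$ are definable in $\mathcal R$ without parameters. The network accepts when its final scalar at the designated node is positive.

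Fibred graph networks are instances of tame architectures. To evaluate a head, one maximizes its scores one after another, and then sums over the nodes that attain all the maxima. Tame networks can compute the size of the graph and broadcast the vector of the designated node. They are therefore also closed under fibring of whole networks by definable functions, as in Section 5.1.

We will also exclude the curves of Theorem 4.3(b). Say that a tame architecture with parameters $(\theta,T)$ *computes $Q$ in the limit* if, for some fixed $\theta$, it classifies each input correctly for all sufficiently large $T$. Computing $Q$ with a single instance is the special case in which $T$ is unused.

**Theorem 5.3.** *For each of the following there is a fitted query that no tame architecture over $\mathcal R$ computes, even in the limit:*

1. *a two-layer GNN architecture on undirected graphs with Boolean features, for any activation that is analytic and non-polynomial on some open interval;*
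2. *a two-layer, one-head softmax GAT architecture on the same inputs, with ReLU or truncated ReLU;*
3. *a one-layer, one-head softmax Transformer architecture on sequences of integer vectors.*

*Proof idea.* As a weight tends to zero, an analytic activation compares the power sums of the neighbours' values one after another. A second weight can set an independent threshold for each of them. In a tame network, every threshold would be a definable function of finitely many parameters. We choose each threshold so that it lowers the dimension of the set of parameters that remain possible.

*Proof.* In each case we define inputs $I(z,\nu)$, for integers $z\ge1$ and vectors $\nu\in\mathbb Z^k$ with $k\ge1$. We also give distinct nonzero rationals $\omega_1,\omega_2,\dots$ and a function $f$ that is analytic at $0$, where $f(y)=\sum_{i\ge1}f_iy^i$ with every $f_i\ne0$. For all $\varepsilon>0$ and $\tau\in\mathbb R$, some instance of the architecture will output, on each $I(z,\nu)$, a positive multiple of

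$$\sum_j\nu_jf(\varepsilon\omega_j)-\tau z. \tag{5}$$

*Case 1.* The input is a tree whose designated root is uncoloured and has $z$ green leaves. For each $j$, the root also has $|\nu_j|$ uncoloured children with $j$ leaves each. These leaves are red if $\nu_j>0$ and blue if $\nu_j<0$.

Each derivative of $\sigma$ has only countably many zeros in the given interval. Choose $b$ there at which none vanishes. Put $f(y)=\sigma(b+y)-\sigma(b)$ and $\omega_j=j$, and fix $\delta$ with $f(\delta)\ne0$. The first layer computes

$$(y_1,y_2,y_3,y_4)=\big(\sigma(b+\varepsilon\#\text{red}),\ \sigma(b+\varepsilon\#\text{blue}),\ \sigma(b+\delta[\text{green}]),\ \sigma(b)\big),$$

where $\#$ counts neighbours. The second layer sums $y_1-y_2-\tau(y_3-y_4)/f(\delta)$ over the neighbours of the root. The result is (5).

*Case 2.* Use the same trees, with $\omega_j=j/(j+2)$ and $f(y)=ye^y$. With all scores zero, the first layer computes

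$$(y_1,y_2,y_3)=(\#\text{red},\#\text{blue},[\text{green}])/|N[v]|.$$

These values lie in $[0,1]$, so the activation preserves them. They vanish at the root and equal $(0,0,\frac12)$ at green leaves. The second layer uses the score $\varepsilon(y_1+y_2)$ and the value $\varepsilon(y_1-y_2)-2\tau y_3$. Its output is (5) divided by the softmax denominator.

*Case 3.* The input is the complete graph on a designated token $(0,0,z)$ and tokens $(j,j\nu_j,0)$ for $1\le j\le k$. Take $\omega_j=j$ and $f(y)=ye^y$. Give a token $(y_1,y_2,y_3)$ the score $\varepsilon y_1$ and the value $\varepsilon y_2-\tau y_3$. Again the output is (5) divided by the softmax denominator.

*The queries.* Put $m_i(\nu)=\sum_j\nu_j\omega_j^i$. Let $c=(c_i)_{i\ge1}$ be a sequence of integers with $c_i\ge i!$. Since $|m_i(\nu)|$ grows at most exponentially in $i$, the sequence

$$f_i\cdot\big(m_i(\nu)-zc_i\big),\qquad i=1,2,\dots,$$

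has a nonzero entry. Let $Q_c$ accept $I(z,\nu)$ when the first nonzero entry is positive.

The architecture fits every $Q_c$. Given finitely many inputs, let $d$ bound the indices of their first nonzero entries, and put $\tau=\sum_{i\le d}f_ic_i\varepsilon^i$. Then (5) equals

$$\sum_{i\le d}f_i\big(m_i(\nu)-zc_i\big)\varepsilon^i+O(\varepsilon^{d+1}),$$

which has the required sign on all these inputs when $\varepsilon$ is small.

*Tame networks on these inputs.* Fix a tame architecture with parameters $(\theta,T)\in\mathbb R^{p+1}$, and fix $k$. The nodes of the trees fall into $4k+2$ classes, some possibly empty: the root, the green leaves, and, for each $j$ and each sign, the corresponding children and their leaves. Nodes in one class have the same vector at every layer.

Class sizes and numbers of neighbours are polynomials in $z$ and the quantities $\max(0,\pm\nu_j)$. Sums over nodes are thus weighted sums over classes, and maxima range over the classes of positive weight. These expressions also make sense for real $z$ and $\nu$. In case 3 there are just $k+1$ nodes. In all cases, the output is therefore given by a definable function of $(\theta,T,z,\nu)$. Let $S_k$ be the definable set of all $(\theta,z,\nu)$ at which this function is positive for all large $T$.

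*Recovering a threshold.* Suppose that $c_1,\dots,c_{k-1}$ have been chosen. The Vandermonde system

$$m_i(\nu)=c_i\quad(i<k),\qquad m_k(\nu)=y$$

has a unique solution $\nu(y)\in\mathbb R^k$, which is affine in $y$ with rational coefficients. Define

$$Y(\theta)=\{y:(\theta,z,z\nu(y))\in S_k\text{ for all sufficiently large real }z\}.$$

Let $h_k(\theta)$ be the number $y_0$, if there is one, for which $Y(\theta)$ differs from the half-line $\{y:f_k\cdot(y-y_0)>0\}$ in finitely many points. There is at most one such number. The partial function $h_k$ is definable, since a definable subset of $\mathbb R$ is finite exactly when it contains no interval. It depends on $c$ only through $c_1,\dots,c_{k-1}$.

We claim that if $\theta$ computes $Q_c$ in the limit, for any continuation $c$, then $h_k(\theta)=c_k$. Let $y\ne c_k$ be rational. There are arbitrarily large integers $z$ for which $z\nu(y)$ is integral. For each of them, $Q_c$ accepts $I(z,z\nu(y))$ exactly when $f_k\cdot(y-c_k)>0$. By o-minimality, membership of $(\theta,z,z\nu(y))$ in $S_k$ is eventually constant in the real variable $z$. So $Y(\theta)$ agrees with the half-line at $c_k$ on all rationals other than $c_k$. Their symmetric difference is definable and contains no interval, so it is finite. This proves the claim.

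*Choosing the thresholds.* We use the following consequence of the fibre dimension theorem (van den Dries, 1998, Ch. 4). If $W$ is a non-empty definable set and $h$ is a definable partial real function, then $W\cap h^{-1}(y)$ has smaller dimension than $W$ for all but finitely many $y$. Here the empty set has negative dimension.

There are countably many tame architectures, and we treat them in turn. For the current one, start with $W=\mathbb R^p$. Let $k$ be the first index for which $c_k$ has not been chosen. Choose an integer $c_k\ge k!$ such that $W\cap h_k^{-1}(c_k)$ has smaller dimension than $W$, and replace $W$ by this set. After at most $p+1$ such steps $W$ is empty, and we move to the next architecture.

This defines an infinite sequence $c$. By the claim, any $\theta$ computing $Q_c$ in the limit would have remained in $W$ at every step for its architecture. Hence there is no such $\theta$.

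Finally, $Q_c$ extends to a fitted query on all inputs of the stated type. Take an ultrafilter containing the sets $\Theta_I$, as in Theorem 4.2. Give each new input the answer that the architecture returns on a set of parameters in the ultrafilter. ∎

**Corollary 5.4.** *Let $\sigma$ be analytic outside a finite set. Then $\sigma$ is piecewise polynomial if and only if every query fitted by a GNN architecture with activation $\sigma$ is computed by a single tame network over $\mathcal R$.*

*Proof.* If $\sigma$ is piecewise polynomial, apply Corollary 4.4. Otherwise it is non-polynomial on one of its intervals of analyticity, and Theorem 5.3(1) applies. ∎

## 6 Discussion, Conclusion and Future Work

For ReLU networks with sum aggregation or hard attention, choosing new weights for each size bound gives exactly the power of sign fibring with tie-breaking. Theorem 4.3 also gives a criterion for the kind of collapse sought by El Harzli et al. (2025). Within $\mathcal L_K$, a family of formulas can be replaced by one formula precisely when finite parts of its query can be described in bounded size, whatever the constants. For lower bounds, it follows that excluding a single formula is enough to show that network size must grow, however large or precise the weights are.

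The bound on size cannot be replaced by slow growth. For a sufficiently sparse infinite set $X$, the query "the degree belongs to $X$" has GNNs whose size grows as slowly as desired. No tame network computes it, because the set of degrees that it accepts on stars is finite or cofinite.

The results concern expressiveness in exact arithmetic. They do not provide a learning algorithm, and the real constants they produce may be uncomputable. The queries of Theorem 5.3 are obtained by diagonalization, and natural examples would be of interest.

Three questions remain. Can the size increase in Theorem 4.2 be made polynomial in the depth as well, for ReLU networks? Can tie-breaking be eliminated in favour of gates? Can the hard-attention parent in Theorem 5.1 be replaced by a softmax Transformer?

## A Proof of Proposition 3.3

*Part 1.* We translate a network one layer at a time. Each coordinate of a message is a $\mathsf{Sum}$ term or a sum of $\mathsf{Att}$ terms, with scores of the permitted form. If $\tilde f$ depends only on signs, each coordinate of $\tilde f(\mathbf x)\mathbf x$ is a sum of gated linear terms, one for each sign pattern. If $\tilde f$ is affine, each coordinate is a quadratic polynomial in $\mathbf x$.

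Conversely, keep the constant $1$, the features and all subterms evaluated so far as coordinates. Each layer copies these and appends new subterms. A linear combination uses a constant row of $\mathbf C$. A gate uses a row selected by the sign of its condition. A product $t\cdot t'$ uses the row with entry $t$ in the column of $t'$, which is an affine fibring function. All modal subterms of the same modal depth are appended in one layer, with one head for each attention term. The last layer outputs the term of the formula.

*Part 2.* Translate as in Part 1, with the weights as polynomial constants. If $\sigma$ equals the polynomial $P_j$ on the piece $X_j$, then

$$\sigma(t)=\sum_j\big((t\in X_j)\,?\,P_j(t)\big).$$

Each condition is a Boolean combination of comparisons. Products are needed only if some $P_j$ has degree greater than one.

*Part 3.* Fix a formula of $\mathcal L_K$ and a finite set of inputs. Its subterms and scores take finitely many values on these inputs. Write $y_+=\max(0,y)$. For a large number $M$, replace each gate $(t>0)\,?\,t'$ by

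$$\big(t'-M(1-\chi)\big)_+-\big(-t'-M(1-\chi)\big)_+,\qquad\text{where }\chi=(Mt)_+-(Mt-1)_+ .$$

This has the same values as the gate once $M$ bounds $|t'|$ and the reciprocals of the positive values of $t$. Also replace each list of scores $(s_1,\dots,s_k)$ by the single score $\sum_iM^{k-i}s_i$. For large $M$, it has the same maximizers on the given inputs. The resulting expression uses only linear operations, the ReLU and modalities with a single score. Its shape does not depend on the finite set.

Let $R$ exceed twice the absolute value of every feature and every subterm of this expression on the given inputs. The first layer stores the constant $1$ and the values $\frac12+x_i/R$. Each later layer copies all coordinates and appends one subterm. For a subterm $t_+$ the new pre-activation is $t/R$, and for any other subterm $t$ it is $\frac12+t/R$.

Both activations are the identity on $[0,1]$ and vanish on negative numbers. Every stored subterm is therefore a linear function of the stored vector, which includes the constant $1$. Hence each new pre-activation has the form (1) for kind $K$. The last layer outputs the whole expression. Only the weights depend on the finite set, so the architecture with these dimensions and free weights fits the query. ∎
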